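# How far can fictitious play be aggregated?

Claude

*Autonomous unpublished manuscript*

**Abstract.**
Kummer accelerated fictitious play by aggregating repeated steps and conjectured that $na/\delta$ aggregated steps give error $\delta$ for a skew-symmetric $(n,n)$ matrix with largest entry $a$. We ask whether further aggregation helps, and admit every procedure which uses arithmetic and comparisons and returns an exact iterate of his algorithm modR2 with error $\le\delta$. For a fixed matrix with $n\le4$ and bounded starts, $O(\log(1/\delta))$ operations suffice. For a $(5,5)$ game from his paper, order $1/\delta$ comparisons are necessary for all but an exponentially small share of a cube of starts, and modR2 attains this order for almost every such start. For $n=18,27,36,\dots$ we construct matrices and starts which require $na/(60\delta)$ comparisons for small $\delta$, although the conjectured bound holds for them. For his algorithm modR1 on the $(5,5)$ game and most integer starts of size $R$, composing repeated blocks shortens the first $R$ cycles only by a logarithmic factor.

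**Key words.**
matrix games, fictitious play, aggregation of steps, lower bounds, computation trees, hyperbolicity.

## 1 Introduction

Brown's fictitious play [3], whose convergence was proved by J. Robinson [10], usually repeats one step many times. Kummer [8] performs such a run at once. His algorithm modR1 computes just those iterates at which the active index changes, and modR2 is a variant with real step lengths. From extensive tests he conjectured that both, started at zero, reach error $\delta$ within

$$s\le n\,a/\delta \tag{1.1}$$

steps.

The idea can be iterated. Once the indices are known, the steps of modR2 are affine maps, so a repeated block of indices amounts to a power of one map. Kummer used such compositions in his examples. For one of them, the game of a linear program with two variables, he found the iterates hard to compute explicitly. We prove that this difficulty cannot be removed, and that the order of (1.1) cannot be lowered by any exact aggregation of modR2.

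The known lower bounds count steps. Daskalakis and Pan [6] obtained slow convergence with adversarial ties. Wang [13] and Abernethy, Lazarsfeld and Wibisono [1] obtained it without ties after the first step; by [8, Theorem 2], their examples refute (1.1) for modR1. However, these examples run through phases whose initial states are polynomials in the phase number, so one can jump to any phase directly. For continuous time, van Strien and Sparrow [11] found subshifts and long "dithering" runs, and Ostrovski and van Strien [9] observed ergodic behavior in zero-sum games numerically. We know of no earlier lower bound on the cost of skipping steps of these algorithms. Our bounds concern this cost, and say nothing about solving games by other methods.

Section 2 defines aggregation, and section 3 shows that it gives an exponential gain for $n\le4$. In section 4 we prove that, on Kummer's $(5,5)$ example and for most starts, modR2 is already optimal up to a constant factor. Section 5 gives the lower bound $na/(60\delta)$, and section 6 treats modR1.

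*Notations:* $\max z$ is the largest component of $z$, $\|z\|$ its maximum norm, $A_{.i}$ the $i$th column of $A$, and $[x]$ the integer part of $x$. The letters $c,K$ denote positive constants which may change from line to line. They never depend on $\delta$ or on the step number.

## 2 The algorithms and their aggregation

### 2.1 modR1 and modR2

Throughout, $A=-A^T$ and every column of $A$ has a positive entry. A *start* is a vector $\zeta$ with $\max\zeta=0$. Put $y(0)=0$ and $z(0)=\zeta$. At step $s$, the *active* index $i=i(s)$ is the smallest index of a maximal component of $z=z(s)$, and

$$y(s+1)=y(s)+he^i,\qquad z(s+1)=z(s)+hA_{.i},$$

where

$$h=1+\Big[\min_{a_{ki}>0}\frac{z_i-z_k}{a_{ki}}\Big]\ \text{ (modR1)},\qquad h=\min_{a_{ki}>0}\frac{1+z_i-z_k}{a_{ki}}\ \text{ (modR2)}.$$

Put $t(s)=\sum_i y_i(s)$ and $x(s)=y(s)/t(s)$. The error is $\alpha(s)=\max Ax(s)$. We call $w_k=\max z-z_k$ the *deficit* of $k$.

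Sections 2–5 deal with modR2. It plays $i$ until another index leads by $1$. By [8, Lemma 1 and Theorem 3],

$$\max z(s)=s,\qquad t(s)\ge c(A)\,s^{(n-1)/(n-2)}. \tag{2.1}$$

Since $z=\zeta+Ay$, this yields

$$s/t(s)\le\alpha(s)\le(s+\|\zeta\|)/t(s). \tag{2.2}$$

### 2.2 Procedures

A *$\delta$-procedure* for $A$ and a set of starts receives $\zeta$ and returns $z(s)$ for some $s$ with $\alpha(s)\le\delta$. It may choose $s$ freely. It may use $+,-,\times,/$, arbitrary real constants, and *tests* "$u>0$?" on computed numbers. Thus it is an algebraic computation tree as in [2], and it may be tailored to $A$ and $\delta$. A procedure which returns $y(s)$ obtains $z(s)$ without further tests.

For a fixed *index word* $\mathbf i=(i(0),\dots,i(s))$, the vector $z(s)$ is an affine function of $\zeta$. On a line of starts $\zeta(\theta)$ we denote this function by $f_{\mathbf i}(\theta)$, and put $\Lambda_{\mathbf i}=\|f_{\mathbf i}'\|$.

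**Lemma 1** *Suppose $Ax^*=0$ for some $x^*>0$, and let a $\delta$-procedure be given for the starts $\zeta(\theta)$, $\theta\in\Theta$, with $\Theta$ bounded. Up to a countable set, the $\theta$ for which it makes at most $T$ tests are covered by $2^T$ intervals. Each has length at most $K(s+1)/\Lambda_{\mathbf i}$, where $\mathbf i$ is a word of $s$ steps which occurs with $\alpha(s)\le\delta$ for infinitely many $\theta\in\Theta$. Here $K$ depends only on $A$ and $\sup\|\zeta(\theta)\|$.* ◇

**Proof.** At most $2^T$ leaves are reached with at most $T$ tests. Consider one which is reached by uncountably many $\theta$. Its output is a rational function of $\theta$. There are countably many words, so the output equals one $f_{\mathbf i}$ at infinitely many points, hence identically.

The convex function $\max f_{\mathbf i}$ takes the value $s$ infinitely often. So $s$ is its minimum, and every other value is taken at most twice. By (2.1) its values on the leaf are integers. Hence $\max f_{\mathbf i}(\theta)=s$ for all but countably many $\theta$ on the leaf. Together with $x^{*T}f_{\mathbf i}(\theta)=x^{*T}\zeta(\theta)$, this gives $\|f_{\mathbf i}(\theta)\|\le K(s+1)$, which confines $\theta$ to an interval as claimed. □

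## 3 At most four strategies

**Theorem 1** *Let $n\le4$, and fix $A$ and a bounded set of starts. For $0<\delta<1/2$ there is a $\delta$-procedure with $O(1)$ tests and $O(\log(1/\delta))$ arithmetic operations.* ◇

**Proof.** We show that, after a bounded number $s_0$ of steps, the next index is a function of the current one (for each given $\zeta$). Then $s_0+8$ steps reveal the period. Repeated squaring of its affine map reaches error $\delta$ after $O(\log(1/\delta))$ operations, by (2.1) and (2.2).

For $n=3$ the indices form a 3-cycle. Let $n=4$. By Tucker's theorem [12], some probability vector $x^*$ satisfies $Ax^*\le0$ and $x^*-Ax^*>0$. Its support $S$ has at least two elements, and $A_{SS}x^*_S=0$.

*Case $|S|=3$, say $S=\{1,2,3\}$.* If $A_{SS}=0$, row 4 would be positive on $S$, contrary to $Ax^*\le0$. So $S$ is a 3-cycle, and the kernel of $A_{SS}$ is spanned by $x_S^*$. Every probability vector with $Ax\le0$ satisfies $x^TAx^*=0$, hence $x_4=0$ and $(Ax)_S=0$, so $x=x^*$. By (2.1) and (2.2), $x(s)\to x^*$ uniformly. Thus $z_4(s)<0$ eventually, and only the 3-cycle remains.

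*Case $|S|=2$, say $S=\{1,3\}$.* Here $a_{13}=0$ and $(Ax^*)_2,(Ax^*)_4<0$. After renumbering, this gives

$$a_{21},a_{32},a_{43},a_{14}>0,\qquad g:=a_{42}\ge0,\qquad \varrho:=\frac{a_{21}a_{43}}{a_{32}a_{14}}<1 .$$

If $g=0$, only the cycle $(2\,3\,4\,1)$ occurs. Otherwise $(2\,4\,1)$ is possible too. Let $h_1,\dots,h_4$ be the step lengths in one cycle, with $h_3=0$ in the short one, and let $w,w'$ be the deficits before and after it. The step rule gives

$$0\le a_{14}h_4-a_{21}h_2\le K,\quad a_{21}h_1\ge a_{32}h_3+gh_4,\quad gh_2+a_{43}h_3\ge w_4+1,\quad w_4'\ge a_{14}h_1 .$$

It follows that $w_4'\ge w_4+1$ and

$$w_3'=w_3-(1-\varrho)a_{32}h_2+O(1),\qquad h_2=\min\{(w_3+1)/a_{32},\ (w_4+1)/g\}.$$

Once $w_4$ is large, $w_3'\le\max\{w_3,K\}$. So $w_3$ stays bounded while $w_4$ diverges, and the short cycle disappears.

*Case $|S|=4$.* Now $A$ has rank 2, so $a_{ki}=\det(v_k,v_i)$ with $v_i\in\mathbb R^2$. The origin is interior to the polygon $\Pi=\operatorname{conv}\{v_i\}$, and $z_k=\zeta_k+\det(v_k,Y)$ with $Y=\sum y_iv_i$. By compactness there is $\beta>0$ such that, for every $Y\ne0$,

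$$\text{all } v_k \text{ with } \det(v_k,Y)\ge(1-\beta)\max_l\det(v_l,Y) \text{ lie on one edge of }\Pi. \tag{3.1}$$

For large $s$, a switch from $i$ to $k$ therefore takes place within an edge, and $\det(v_k,v_i)>0$. These conditions determine the edge from $i$. Its candidates satisfy $v_k-v_i=c_ke$ with a fixed vector $e$ and $c_k>0$, so

$$z_k-z_i=\zeta_k-\zeta_i+c_k\det(e,Y).$$

The first to lead by $1$ minimizes $(1+\zeta_i-\zeta_k)/c_k$, and this depends only on $i$ and $\zeta$. □

## 4 A linear program with five strategies

### 4.1 The two cycles

Section 4.2 of [8] considers the game of the program $\max x_1$ s.t. $x_1-x_2\le2,\ x_2\le1,\ x\ge0$:

$$\hat A=\begin{pmatrix}0&0&0&-1&1\\0&0&-1&1&0\\0&1&0&0&-1\\1&-1&0&0&-2\\-1&0&1&2&0\end{pmatrix}.$$

Its kernel contains $(3,1,1,1,1)$. The active indices form cycles $C_1=(4\,5\,1)$ and $C_2=(4\,2\,3\,5\,1)$. After each cycle the deficits have the form $(1,p,q,0,r)$, so we use the starts

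$$\zeta=-(1,p,q,0,r),\qquad p,q,r>0. \tag{4.1}$$

Carrying out the steps gives

$$\begin{aligned}C_2:&\ (p,q,r)\mapsto(r-2p+5,\ p+9,\ q+2p+21)&&\text{if } r\ge2p+1,\\ C_1:&\ (p,q,r)\mapsto\big(p-\tfrac{r-5}2,\ q+\tfrac{r+13}2,\ r+12\big)&&\text{otherwise.}\end{aligned}\tag{4.2}$$

The step lengths are $p+1,\ q+2,\ r-2p+1,\ p+6,\ q+2p+19$ in $C_2$, and $\frac{r+1}2,\ \frac{r+7}2,\ r+10$ in $C_1$. At the end of each cycle the *height* $H=p+q+r$ equals $H_0+7s$.

*Runs of $C_1$.* By (4.2), the number of cycles $C_1$ which follow a state $(p,q,r)$ is

$$k=\min\{j\ge0:\ (j+1)r+6j^2+j\ge2p+1\}. \tag{4.3}$$

They lead to a state with $r'=r+12k$ and raise $q$ by at least $kr/2+3k^2$. Hence

$$k\le\sqrt H+7,\qquad k\le4H'/r'. \tag{4.4}$$

Each $C_1$ raises $t$ by at most four times the increase of $q$. Each $C_2$ raises $t$ by an amount between $H$ and $2H+29$. So if $m$ cycles $C_2$ were begun before step $s\ge1$, then

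$$t(s)\le6(m+1)(H_0+7s+50),\qquad s\le K(m+1)^2, \tag{4.5}$$

where $K$ depends on a bound for $H_0$. The second estimate holds since, by (4.4), $\sqrt H$ grows by at most a constant from one $C_2$ to the next.

*Expansion.* For a direction with $dH=0$, write $(dp,dr)=\pm(P,-Q)$. Up to the common sign, the linear parts of (4.2) act by

$$C_2:(P,Q)\mapsto(2P+Q,\ P+Q),\qquad C_1:(P,Q)\mapsto(P+Q/2,\ Q). \tag{4.6}$$

Both preserve the cone $P,Q\ge0$, which is the situation of Wojtkowski's criterion [14]. In this cone $C_2$ at least doubles $P+Q$, and $C_1$ does not decrease it.

### 4.2 The lower estimate

**Theorem 2** *Let $\mathcal B\subset(0,\infty)^3$ be a bounded cube. There are $c,K>0$ with the following property. For every $\delta\in(0,1)$ and every $\delta$-procedure for $\hat A$ and the starts (4.1) with $(p,q,r)\in\mathcal B$, the points of $\mathcal B$ at which it makes at most $c/\delta$ tests have volume at most $K2^{-c/\delta}$.* ◇

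**Proof.** Fix a line through $\mathcal B$ with direction $(1,-1,0)$. Let $\mathbf i$ be a word which occurs with $\alpha(s)\le\delta$ and in which $m$ cycles $C_2$ are begun. By (2.2) and (4.5), $m+1\ge c_0/\delta$ with some $c_0=c_0(\mathcal B)>0$.

At the end of the last cycle begun, (4.6) gives $P+Q\ge2^m$. That state is an affine function of $z(s)$ with bounded linear part, so $\Lambda_{\mathbf i}\ge c\,2^m$. The intervals of Lemma 1 thus have length at most

$$K(m+1)^22^{-m}\le K2^{-c_0/(2\delta)}.$$

Take $T=c_0/(4\delta)$ and integrate over the lines. □

**Remark 1** The bound also holds for the start $\zeta=0$ when matrix entries are the input. As in [13], add a new first strategy. Let its column be $(0,1-p,1-q,1,1-r)$ in the five old rows, with $(p,q,r)\in(0,1)^3$. Its first step produces the deficits of (4.1), and it is never active again. For small $\delta$, an iterate with error $\le\delta$ yields one for $\hat A$ with error $\le2\delta$. ◇

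### 4.3 Convergence for almost every start

Theorem 2 is sharp if the long runs of $C_1$ are rare enough. We prove this now.

**Theorem 3** *There are absolute constants $c,K>0$ such that, for $\hat A$ and almost every start (4.1),*

$$c\le\liminf_{s\to\infty}s\,\alpha(s)\le\limsup_{s\to\infty}s\,\alpha(s)\le K.\qquad◇$$

Hence, for small $\delta$, modR2 needs only $O(1/\delta)$ operations outside an arbitrarily small share of $\mathcal B$. By Theorem 2, aggregation gains at most a constant factor.

*Preliminaries.* A *round* is one $C_2$ together with the following run of $C_1$. It begins at a state with $r\ge2p+1$. A *segment* $W$ is a nondegenerate interval of such states with constant $H$ and direction $(P,Q)=(1,\kappa)$, $0\le\kappa\le1$. Let $\ell$ be the length of its projection on the $p$-axis, and let $\rho=\inf_W r$. The largest $p$ goes with the smallest $r$, so

$$p\le\rho/2,\qquad \ell\le\rho/2,\qquad r\le(1+\kappa/2)\rho\quad\text{on }W. \tag{4.7}$$

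By (4.3) and (4.6), the run length $k$ is monotone along $W$. So a round cuts $W$ into finitely many pieces, and their images are again segments, apart from single points.

Given $\varepsilon$ and $H^*$, call $W$ *admissible* if

$$H\ge H^*\quad\text{and}\quad q+2p+21\ge\varepsilon H/3\quad\text{on }W, \tag{4.8}$$

and *low* if $\rho\le\varepsilon H$. A *move* consists of two rounds if $W$ is low, and of one round otherwise. Let $W'$ be the image of the piece which contains a uniformly distributed point of $W$. The next lemma is a one-step expansion estimate of the kind used for billiards in [5].

**Lemma 2** *There are $\varepsilon,\gamma\in(0,1)$ and $H^*,K$ such that, for every admissible $W$, the segment $W'$ is admissible and*

$$\mathbb E\,\Psi(W')\le0.95\,\Psi(W)+K,\qquad\text{where }\ \Psi=(H/\ell)\,(H/\rho)^\gamma.\qquad◇$$

**Proof.** By (4.4), $H'\le1.01H$ for large $H^*$. Put $V=H/\ell$. If the move stretches the $p$-projection of a piece by $\lambda$, this piece has probability $\ell'/(\lambda\ell)$. So it contributes at most $1.01V/\lambda$ to $\mathbb EV'$.

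If the move ends with a $C_1$, then $q'\ge r'/2$. This gives $q'+2p'\ge H'/3$, and $W'$ is admissible.

*Case 1: $W$ is not low.* On a piece with $k=0$ we have

$$q'+2p'+21=2r-3p+40\ge r/2\ge\varepsilon H'/3,$$

so all images are admissible. By (4.8), $r'\ge\varepsilon H/3$, hence $H'/\rho'\le4/\varepsilon$.

By (4.6), $\lambda\ge2+k/2$. The two end pieces have different $k$ and contribute at most $1.01(\frac12+\frac25)V$. The image of an inner piece extends from $p'=2$ to the boundary $r'=2p'+1$. So $\ell'=(\rho'-5)/2\ge\rho'/3$, and $V'\le12/\varepsilon$ there. Altogether,

$$\mathbb EV'\le0.91V+12/\varepsilon .$$

*Case 2: $W$ is low.* Here $o(1)$ refers to $\varepsilon\to0$ and $H^*\to\infty$. By (4.7), $p$ and $r$ are $o(H)$. So the first round has $k=0$ on all of $W$, and the second $C_2$ leads to

$$\tilde p=H-3r+5p+16=(1+o(1))H,\qquad \tilde r=2r-3p+40\in\big[\rho/2+40,\ (2+\kappa)\rho+40\big].$$

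Thus $\tilde r=o(H)$, and $\tilde r$ varies along $W$ by a factor of at most $4+2\kappa$.

Let $k_1$ and $k_2$ be the least and the largest run length which follow, attained at points with values $\tilde r_1$ and $\tilde r_2$. By (4.3), $k_1\to\infty$ and

$$k_2\tilde r_2+6(k_2-1)^2\le(2+o(1))H\le(1+o(1))(k_1\tilde r_1+6k_1^2).$$

Since $\tilde r_1\le(4+2\kappa)\tilde r_2$, it follows that $k_2/k_1\le4+2\kappa+o(1)$. By (4.6), $\lambda=5+3\kappa+k(3+2\kappa)/2$. Therefore

$$\sum\frac1\lambda\le\frac{2\ln(4+2\kappa)}{3+2\kappa}+o(1)\le\frac{2\ln4}{3}+o(1)<0.93 .$$

Fix $\varepsilon$ and $H^*$ accordingly. Then $\mathbb EV'\le0.94V$, and all pieces end with a $C_1$. Moreover $\rho'\ge\rho/2$.

In both cases $H'/\rho'\le(4/\varepsilon)H/\rho$, and in Case 1 even $H'/\rho'\le4/\varepsilon$. It remains to choose $\gamma$ with $(4/\varepsilon)^\gamma\le1.01$. □

**Proof of Theorem 3.** The lower estimate follows from (2.2) and (4.5), since $m\le s$.

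For the upper one, take a bounded interval of starts with direction $(1,-1,0)$. Run modR2 until a round begins at a state which satisfies (4.8). This takes a bounded number of steps: if $H\ge H^*$ and the second condition fails, then the round contains a $C_1$, and the next round begins as required. We obtain finitely many admissible segments. By Fubini's theorem it suffices to consider a uniformly distributed point on one of them.

Let $W_0,W_1,\dots$ be the segments after successive moves. Given $W_0,\dots,W_j$, the point is uniform on $W_j$. Put $U_j=\Psi(W_j)^{1/(1+\gamma)}$. Lemma 2 and Jensen's inequality give

$$\sup_j\mathbb E\,U_j^{1+\gamma}<\infty,\qquad \mathbb E(U_{j+1}\mid W_0,\dots,W_j)\le0.98\,U_j+K .$$

The strong law for martingales [7, Theorem 2.18] says that martingale differences bounded in $L^{1+\gamma}$ have averages tending to $0$ almost surely. Applying it to $U_{j+1}$ minus its conditional mean, we obtain $\limsup\frac1j\sum_{i\le j}U_i\le50K$ almost surely.

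By (4.7), $U_j\ge H/\rho\ge1$ for $W_j$. So by (4.4) the $j$th move has at most $22U_j$ steps. The step number $s_j$ after $j$ moves thus satisfies $\limsup s_j/j\le K$. On the other hand, each move raises $t$ by at least $H$, and $H$ by at least $35$. Hence $t(s_j)\ge35j(j-1)/2$. Now apply (2.2) for $s_j\le s\le s_{j+1}$. □

## 5 The bound $na/\delta$

**Theorem 4** *For $n=18,27,36,\dots$ there are an $(n,n)$ matrix and a bounded set of starts such that, for all sufficiently small $\delta$:*

*(i) from each of these starts, modR2 reaches error $\le\delta$ within $na/(4\delta)$ steps;*

*(ii) every $\delta$-procedure makes more than $na/(60\delta)$ tests for some of these starts.* ◇

The run will circle a polygon with many corners. At each corner it applies a shear to a second plane, and three shears form a horseshoe.

**Proof.** *The matrix.* Put $L=n/3$, $\varphi=2\pi/L$ and $\varrho=4/\sin\varphi$. For $j$ modulo $L$, let

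$$v_j=\sqrt\varrho\,(\cos j\varphi,\,-\sin j\varphi),\qquad\text{so that }\det(v_{j+1},v_j)=4 .$$

For $j\equiv0,1,2\pmod 3$, respectively, let $g_j=(1,0),(2,2),(0,2)$ and $c_j=3,0,0$. The strategies $j$ and $j^\pm$ carry the pairs of vectors

$$(v_j,\,0)\qquad\text{and}\qquad\big(\tfrac12(v_j+v_{j+1}),\,\pm g_j\big).$$

For $k$ carrying $(v,g)$ and $i$ carrying $(v',g')$, put $a_{ki}=\det(v,v')+\det(g,g')$. The vector of ones lies in the kernel.

We use states of the form

$$z_j=\det(v_j,Y)-h_0,\qquad z_{j^\pm}=\tfrac12(z_j+z_{j+1})+c_j\pm\det(g_j,X).$$

A step of length $h$ adds $h$ times the pair of the active strategy to $(Y,X)$. Initially, let $\det(v_j,Y)=h_0\cos j\varphi$ with a large constant $h_0$, and let $X=(-3\eta_0/8,\ \eta_0)$ with $|\eta_0|\le6$. These starts lie on a line with parameter $\eta_0$, and $i(0)=0$.

*One corner.* As long as $X$ stays below a fixed bound, (3.1) shows for large $h_0$ that all switches take place within an edge of the polygon. Thus $j$ can be followed only by $j^\pm$ or $j+1$, and $j^\pm$ only by $j+1$.

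Put $u=\det(g_j,X)$ and $d=c_j+|u|$, and suppose $|u|>1/2$. While $j$ or $j^\pm$ is active, $u$ is constant and $D=z_{j+1}-z_j$ grows at rate 4. The strategy $j^{\operatorname{sign}u}$ takes over at $D=2-2d<1$, and $j+1$ takes over from it at $D=2+2d$. So it is played for time $d$, and

$$X\mapsto X+(u+c_j\operatorname{sign}u)\,g_j. \tag{5.1}$$

*Three corners.* Let $\eta_k$ be the second component of $X$ after $3k$ corners, and put $\eta_{-1}=0$ and $\omega_k=\operatorname{sign}\eta_k$. Applying (5.1) three times shows inductively that the first component is $-(3\eta_k+\eta_{k-1})/8$ and that

$$\eta_{k+1}+6\eta_k+\eta_{k-1}=24\,\omega_k. \tag{5.2}$$

The values of $u$ at the next three corners are

$$\eta_k,\qquad -(3\eta_k+\eta_{k+1})/4,\qquad(3\eta_{k+1}+\eta_k)/4 .$$

Now prescribe any sequence of signs $\omega_k$. The map $\eta_k\mapsto4\omega_k-(\eta_{k-1}+\eta_{k+1})/6$ is a contraction on the sequences bounded by 6. Its fixed point solves (5.2) and satisfies $2\le\omega_k\eta_k\le6$. Furthermore,

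$$3\eta_k+\eta_{k\pm1}=12\omega_k\pm(\eta_{k+1}-\eta_{k-1})/2$$

has modulus at least 6. So $|u|\ge3/2$ at all corners, $X$ stays bounded, and modR2 follows this solution. Let $\Gamma$ be the set of the resulting values $\eta_0$. These are our starts.

*The error.* The identity $v_{j+1}+v_{j-1}=2\cos\varphi\,v_j$ shows that a step $s$ with active strategy $j$ has length $(1-\cos\varphi)s/2+O(1)$. Every second step is of this kind, and the others have bounded length. Hence $t(s)=(1-\cos\varphi)s^2/8+O(s)$ and, uniformly on $\Gamma$,

$$s\,\alpha(s)\to\nu:=4/\sin^2(\varphi/2).$$

We have $n=6\pi/\varphi$, $\varphi\le\pi/3$ and $\varrho\cos(\varphi/2)\le a\le\varrho+4$. Therefore

$$4.5\le\frac{3\pi\sin(\varphi/2)}{\varphi}\le\frac{na}{\nu}\le\frac{3\pi(1+\sin\varphi)\tan(\varphi/2)}{\varphi}<9.7 .$$

This proves (i). It also shows that, for small $\delta$, error $\le\delta$ requires $s\ge na/(9.8\,\delta)$.

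*The tests.* Give $\Gamma$ the measure for which the $\omega_k$ are fair coin tosses. For fixed $\omega_0,\dots,\omega_{k-1}$, (5.2) makes $\eta_k$ an affine function of $\eta_0$. The modulus $\lambda_k$ of its slope does not depend on the signs, and $\lambda_{k+1}\ge5\lambda_k$. Two points whose signs first differ at $k$ therefore have distance at least $4/\lambda_k$.

Since $X$ is a linear function of $z$ and the shears are invertible, a word of $s$ steps has $\Lambda_{\mathbf i}\ge c\lambda_{[s/6]}$. Thus the points of $\Gamma$ in an interval of Lemma 1 share their first $s/6-O(\log s)$ signs. The interval has measure at most $s^K2^{-s/6}$, where $s\ge na/(9.8\,\delta)$. For $T=na/(60\delta)$ and small $\delta$, the $2^T$ intervals cannot cover $\Gamma$. □

**Remark 2** In this example, even the single index $i(s)$ for $s=6m+1$ costs order $s$ operations. This index reveals $\omega_m$. By (5.2), the sets with given $\omega_0,\dots,\omega_{m-1}$ lie in disjoint intervals, so $\omega_m$ changes at least $2^m$ times along $\Gamma$. A tree with at most $T$ operations and tests on each path contains at most $2^T$ tests, each on a rational function of degree at most $2^T$. Its answer changes at most $2^{2T+2}$ times, hence $T\ge m/2-1$. This is Ben-Or's argument [2] in one variable. ◇

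## 6 Block aggregation of modR1

We return to $\hat A$ with integer starts (4.1). Then modR1 follows (4.2), except when $r\le2p$ and $r$ is even. In that case the step from 4 overshoots by 2, and the cycle $(4\,5\,1)$ acts as

$$C_0:\ (p,q,r)\mapsto(p-r/2+3,\ q+r/2+9,\ r+16).$$

We call $C_0$ and $C_1$ *short*. They have the same linear part. The resulting map $F$ on $\mathbb Z_+^3$ raises the height by at most 35. It is injective, because $r'-2q'$ equals $q+3$, $-2q-1$ and $-2q-2$ for $C_2$, $C_1$ and $C_0$, respectively.

Counting tests is pointless here, since $O(\log R)$ tests identify an integer start of size $R$. We consider instead the direct extension of Kummer's idea. A *block scheme* for a word over $\{C_0,C_1,C_2\}$ is a list of words which ends with the given one. Each entry is a letter, a concatenation of two earlier entries, or a power of an earlier entry. Composing the affine maps along the list computes the iterate.

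**Theorem 5** *For every $\varepsilon>0$ there is $c>0$ with the following property. For large $R$ and all but $\varepsilon R^3$ of the starts $(p,q,r)\in\{1,\dots,R\}^3$, every block scheme for the first $R$ cycles of modR1 has at least $cR/\log R$ entries. For every start, $O(R/\log R)$ entries suffice.* ◇

**Lemma 3** *Let $L_0,\dots,L_{N-1}$ be the linear parts of a sequence of cycles. Let $e_0,\dots,e_N\in\mathbb R^3$ have coordinate sum 0, with $\|e_j\|\le E$ and $\|e_{j+1}-L_je_j\|\le f$. If at least $b$ cycles $C_2$ precede $e_j$ and at least $b$ follow it, then*

$$\|e_j\|\le KN^3\big(f+(2/3)^bE\big).\qquad◇$$

**Proof.** Let $p_k,r_k$ be the first and third components just before the $k$th $C_2$, and let $m_k$ short cycles follow it. Up to errors $O(N^2f)$,

$$r_{k+1}=p_k-r_k,\qquad p_{k+1}=r_k-2p_k-m_kr_{k+1}/2 .$$

Eliminating $p_k$ gives $r_{k+2}+(3+m_k/2)r_{k+1}+r_k=O(N^2f)$. So

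$$|r_{k+1}|\le(|r_k|+|r_{k+2}|)/3+O(N^2f).$$

Iteration bounds the $r_k$ next to position $j$, and hence the $p_k$, by $K(N^2f+(2/3)^bE)$. A run of short cycles enlarges this bound by a factor of at most $KN$. □

**Proof of Theorem 5.** For the upper bound, list all words of length at most $\frac12\log_3R$ and concatenate $O(R/\log R)$ of them.

For the lower bound, we show that the word usually has order $R$ different factors of length $O(\log R)$. Fix a small $\beta>0$ and an integer $M\ge152/\beta$. Let $J$ be an integer of order $\beta^{-1}\log R$, as specified below. A *point* is an element of $\mathbb Z_+^3$. For a point $w$, put $w_j=F^jw$, and call its first $4J$ cycles its *window*.

*Step 1: regular points.* A point of height at most $38R$ is *regular* if

1. its height is at least $\beta R$;
2. each quarter of its window contains at least $10\log_2R$ cycles $C_2$;
3. $w_0,\dots,w_{4J}$ have distance at least $\sqrt R$ from the planes $p=0$, $q=0$, $r=0$ and $r=2p$.

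At most $K\beta R^3$ points fail to be regular, with $K$ absolute. This is clear for condition 1. By injectivity, condition 3 excludes only $O(JR^{5/2})$ points.

For condition 2, injectivity shows that for each $j$ at most $K\beta R^3$ points have $r<\beta R$ at time $j$. So all but $K\beta R^3$ points have $r\ge\beta R$ at half of the times in each quarter. A short cycle at such a time raises $q\le39R$ by at least $\beta R/2$. A run of short cycles therefore contains at most $78/\beta$ such times, and each quarter has at least $\beta J/160-1$ cycles $C_2$. Choose $J=\lceil1700\,\beta^{-1}\log_2R\rceil$.

*Step 2: progressions.* Let $u$ be the middle half of the window of a regular point. Let $G(u)$ be the set of points of height at most $39R$ whose first $2J$ cycles form $u$. Different words give disjoint sets.

Differences of points in $G(u)$ evolve by the linear parts and remain integer vectors of size $O(R)$. For two such differences $d,d'$, apply Lemma 3 with $f=0$ to $H(d')d-H(d)d'$. In the middle of $u$ this integer vector has norm less than 1, so it vanishes. In the same way, $H(d)=0$ implies $d=0$. Hence $G(u)$ lies on a line which is parametrized by the height.

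The set $G(u)$ is defined by linear inequalities and by the integrality of affine functions. It is thus the intersection of a convex set with a coset of a lattice. So it is an arithmetic progression.

*Step 3: crowded points are rare.* Call a regular $w$ *crowded* if more than $M$ points of height at most $38R$ share its window. By Step 2 their heights are distinct. So two of them differ in height by some $\Delta$ with $0<\Delta\le D:=38R/M$. Let $d_j$ be the difference of their orbits, with $H(d_j)=\Delta$.

The vectors $e_j=w_j/H(w_j)-d_j/\Delta$ satisfy Lemma 3 with $E=O(R)$ and $f=O(1/R)$. Hence $\|e_j\|=O(J^3/R)$ for $J\le j\le3J$. Choose an integer $m\ge0$ with $D\le H(w)-m\Delta<2D$, and put

$$v_j=w_j-md_j=\Big(1-\frac{m\Delta}{H(w_j)}\Big)w_j+m\Delta\,e_j .$$

The factor of $w_j$ is at least $1/(2M)$, and the last term is $O(J^3)$. By condition 3, $v_j$ lies on the same side of each of the four planes as $w_j$, for $J\le j\le3J$. The $v_j$ are integer vectors and obey the same affine maps as the $w_j$, so they also have the required parities. Therefore $v_J\in G(u)$.

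Thus the progression $G(u)$ reaches from height at most $3D$ to height at least $\beta R\ge4D$. Its height increment $\Delta_0$ is at most $D$. So it has at least $D/\Delta_0$ points of height at most $4D$, and at most $40R/\Delta_0$ points in total. The ratio of these two bounds is at most $2M$. The sets $G(u)$ are disjoint and $w\mapsto w_J$ is injective, so there are at most

$$2M(4D+1)^3\le KR^3/M^2$$

crowded points.

*Step 4: counting factors.* Choose $\beta$ and $M$ so that at most $\varepsilon R^3/2$ points are crowded or not regular. During the first $R$ cycles all heights are at most $38R$. By injectivity, at most $\varepsilon R^3$ starts spend half of these cycles at such points. The word of every other start has at least $(R/2-4J)/M$ different factors of length $4J$, because its orbit consists of distinct points.

Each entry of a block scheme creates at most $4J$ new factors of this length, as in [4]. Indeed, a new factor crosses the joint of a concatenation or, after a shift, the first joint of a power. So the scheme has at least $(R/2-4J)/(4JM)\ge cR/\log R$ entries. □

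Theorem 5 concerns most starts of a given size. Whether the same lower bound holds along the single run of modR1 on $\hat A$ from $\zeta=0$ remains open.

## References

[1] J. Abernethy, J. Lazarsfeld and A. Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.

[2] M. Ben-Or. Lower bounds for algebraic computation trees. *Proc. 15th ACM STOC*, 80–86, 1983.

[3] G.W. Brown. Iterative solution of games by fictitious play. *Activity Analysis of Production and Allocation*, 374–376, 1951.

[4] M. Charikar, E. Lehman, D. Liu, R. Panigrahy, M. Prabhakaran, A. Sahai and A. Shelat. The smallest grammar problem. *IEEE Trans. Inform. Theory*, 51:2554–2576, 2005.

[5] N. Chernov and H.-K. Zhang. Billiards with polynomial mixing rates. *Nonlinearity*, 18:1527–1553, 2005.

[6] C. Daskalakis and Q. Pan. A counter-example to Karlin's strong conjecture for fictitious play. *Proc. 55th IEEE FOCS*, 11–20, 2014.

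[7] P. Hall and C.C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, New York, 1980.

[8] B. Kummer. How fast is fast fictitious play? Humboldt-Universität zu Berlin, 2006.

[9] G. Ostrovski and S. van Strien. Piecewise linear Hamiltonian flows associated to zero-sum games: transition combinatorics and questions on ergodicity. arXiv:1011.2018, 2010.

[10] J. Robinson. An iterative method of solving a game. *Annals of Mathematics*, 54:296–301, 1951.

[11] S. van Strien and C. Sparrow. Fictitious play in 3×3 games: chaos and dithering behaviour. arXiv:0903.4847, 2009.

[12] A.W. Tucker. Dual systems of homogeneous linear relations. *Linear Inequalities and Related Systems*, 3–18, Princeton, 1956.

[13] Y. Wang. Tie-breaking agnostic lower bound for fictitious play. arXiv:2507.09902, 2025.

[14] M. Wojtkowski. Invariant families of cones and Lyapunov exponents. *Ergodic Theory Dynam. Systems*, 5:145–161, 1985.
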